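\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\pd}[1]{[\![#1]\!]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bF}{\bs{F}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\kr}{kr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Personalized Coupled Tensor Decomposition:\\
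A Short and Self-Contained Proof of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A personalized coupled tensor decomposition writes each of several datasets
as a multilinear measurement of one common tensor plus a tensor of its own.
Borsoi, Usevich, Brie and Adali gave deterministic and generic conditions
under which the data determine all of these tensors. Their proof rests on
Kruskal's theorem and on a separate \textit{uni-mode} uniqueness theorem,
followed by an analysis of block permutation matrices and by generic rank
computations. This paper gives a shorter proof of both results, at full
strength, that assumes no tensor uniqueness theorem. One induction on the
dimension of a subspace supplies full and uni-mode uniqueness together. The
datasets are then coupled by following a single rank-1 term, and all generic
rank bounds come from drawing columns one at a time. The proof also shows that
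one of the generic hypotheses can be dropped when the full-resolution modes are
supplied by at least two datasets.
\end{abstract}

\section{Introduction}

Coupled tensor decompositions (CTDs) describe several datasets through shared
low-rank factors, so that one dataset can supply what another has lost. A
standard instance is the fusion of a hyperspectral image, which has poor
spatial resolution, with a multispectral image, which has few
bands~\cite{kanatsoulis}. The shared factors can be interpreted only if the data
determine them, which makes uniqueness a basic question for any such
model~\cite{sorensen}.

\textbf{Common and distinct components:}
Real datasets also contain features that are not shared, such as clouds present
in only one image. The \emph{personalized} model of Borsoi, Usevich, Brie and
Adali~\cite{borsoi} accounts for them by adding a distinct low-rank tensor to
each measurement. Their main result says that the common and distinct tensors
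can be recovered if one dataset is fully unique, each mode is seen at full
resolution in a dataset that is unique in that mode, and a separation condition
holds. It has a deterministic form \cite[Theorem~3]{borsoi} and a generic form,
stated in terms of dimensions and ranks \cite[Theorem~4]{borsoi}.

The proof in~\cite{borsoi}, the only one we are aware of, has three layers.
Single datasets are handled by citing Kruskal's theorem~\cite{kruskal} and the
uni-mode theorem of Guo, Miron, Brie and Stegeman~\cite{guo}. The permutation
ambiguities are then shown to be block diagonal and are reconciled across modes,
using a necessary condition for uniqueness from~\cite{domanov}. Finally, generic
ranks are computed in two lemmas and a corollary, using a result on absolute
continuity from~\cite{kanatsoulis} and a block-triangular reduction.

\textbf{Uniqueness of a single tensor:}
The first layer is the deepest, and Kruskal's theorem has been reproved several
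times. There is an inductive proof based on matrix
diagonalization~\cite{rhodes}, a geometric proof based on contraction
varieties~\cite{blomenhofer}, and there are algorithmic
proofs~\cite{bhargava,sivan}. Closest to this paper is the work of Lovitz and
Petrov~\cite{lovitz}. They derive a generalization of Kruskal's theorem from a
splitting theorem for rank-1 tensors, which they prove using ear decompositions
of connected matroids. Lemma~\ref{lem:sum} below is a consequence of their
theorem, and the grouping argument in Lemma~\ref{lem:single} follows
\cite[Section~5]{lovitz}.

We prove Lemma~\ref{lem:sum} directly, with a linear version of the Dyson
transform from additive combinatorics. This version was used by Hou, Leung and
Xiang~\cite{hou}, and for entrywise products by Mirandola and Z\'emor
\cite[Lemma~3.6]{mirandola} in their Kneser theorem for codes. Li and
Liu~\cite{li} recently applied that theorem to minimal dependencies among powers
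of linear forms. Here only the transform is needed.

\textbf{Contribution:}
We reprove both theorems of~\cite{borsoi}, simplifying each layer.

1) After one rescaling, a one-paragraph induction bounds the ranks in a minimal
vanishing sum of rank-1 tensors. This yields both theorems cited for the first
layer, without Kruskal's permutation lemma, matroid theory, diagonalization or
Kneser's theorem.

2) The separation condition is used to compare columns, as in~\cite{borsoi}, but
it is applied to one rank-1 term at a time. The three vectors of a term stay
together, so there are no permutations or scalings to reconcile.

3) A single observation about Gaussian vectors gives all the generic rank
bounds.

Section~\ref{sec:background} treats a single tensor, Section~\ref{sec:model}
recalls the model, and Section~\ref{sec:uniqueness} proves the two theorems. No
proof below relies on a cited result.

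\section{Background}
\label{sec:background}

\subsection{Definitions and notation}

All vectors ($\bx$), matrices ($\bs{X}$) and order-3 tensors ($\ten{X}$) are
real, and $[n]=\{1,\ldots,n\}$. We write $\circ$ for the outer product, $*$ for
the entrywise product of vectors, $\bs{1}$ for the all-ones vector, and
$\bP^\dagger$ for the left pseudoinverse of a matrix of full column rank. The
Kruskal rank $\kr(\bs{X})$ is the largest $r$, at most the number of columns,
for which any $r$ columns of $\bs{X}$ are linearly independent. For matrices
with $n$ columns, we put
\[
  \pd{\bs{X},\bs{Y},\bs{Z}}=\sum_{i=1}^n \bx_i\circ\by_i\circ\bz_i
\]
and call the summands the \emph{terms} of this decomposition.

\begin{definition}
\label{def:unique}
An $n$-term decomposition $\ten{X}=\pd{\bF_1,\bF_2,\bF_3}$ is \emph{mode-$j$
unique} if every $n$-term decomposition $\ten{X}=\pd{\bF_1',\bF_2',\bF_3'}$
satisfies $\bF_j'=\bF_j\bs{\Pi}\bs{\Lambda}_j$ for a permutation matrix
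$\bs{\Pi}$ and an invertible diagonal matrix $\bs{\Lambda}_j$. It is \emph{fully
unique} if this holds in all three modes with the same $\bs{\Pi}$ and with
$\bs{\Lambda}_1\bs{\Lambda}_2\bs{\Lambda}_3=\bs{I}$.
\end{definition}

A fully unique decomposition has no zero term. Such a term could be written as
$\bx\circ\bs{0}\circ\bs{0}$ with either $\bx=\bs{0}$ or $\bx\neq\bs{0}$, which
gives different numbers of zero columns in $\bF_1$. Full uniqueness therefore
says exactly that the terms are nonzero and that every $n$-term decomposition
has the same terms up to order.

\subsection{Vanishing sums of rank-1 tensors}

Subtracting two decompositions of one tensor gives a vanishing sum. The next
lemma says that a minimal such sum spans few dimensions.

\begin{lemma}
\label{lem:sum}
Let $\bs{X},\bs{Y},\bs{Z}$ have $m\geq2$ columns. Suppose that
$\sum_{i\in S}\bx_i\circ\by_i\circ\bz_i$ is zero for $S=[m]$ and nonzero for
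every nonempty proper subset $S$ of $[m]$. Then
\[
  \rank(\bs{X})+\rank(\bs{Y})+\rank(\bs{Z})\leq m+1 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (rescaling).}
For each nonempty proper $S$, the polynomial map
\[
  (\bs{f},\bg)\mapsto\sum_{i\in S}(\bs{f}^\top\bx_i)(\bg^\top\by_i)\,\bz_i
\]
is not identically zero. Choose a point $(\bs{f},\bg)$ at which none of these
finitely many maps vanishes. Taking $S=\{i\}$ shows that $\bs{f}^\top\bx_i$ and
$\bg^\top\by_i$ are nonzero. By moving these scalars into $\bz_i$, which changes
neither the terms nor the ranks, we may assume that they all equal one. The
subspace $H=\ker\bs{Z}\subseteq\RR^m$ then contains no indicator vector of a
nonempty proper subset of $[m]$.

Call a pair of subspaces $U,V\subseteq\RR^m$ \emph{admissible} if both contain
$\bs{1}$ and $\bu*\bv\in H$ for all $\bu\in U$, $\bv\in V$. The row spaces of
$\bs{X}$ and $\bs{Y}$ form such a pair, because
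$\bs{X}^\top\bs{f}=\bs{Y}^\top\bg=\bs{1}$ and
$\sum_{i=1}^m(\ba^\top\bx_i)(\bb^\top\by_i)\bz_i=\bs{0}$ for all $\ba,\bb$.
Since $\dim H=m-\rank(\bs{Z})$, it suffices to show that every admissible pair
satisfies
\begin{equation}
  \dim U+\dim V\leq\dim H+1 .
  \label{eq:pair}
\end{equation}

\textbf{Step 2 (induction on $\dim U$).}
We have $V\subseteq H$ because $\bs{1}\in U$. This settles the case $\dim U=1$.
Otherwise, pick a nonconstant $\bu\in U$. There is a $\bv\in V$ with
$\bu*\bv\notin V$. If there were none, $V$ would contain
$\bs{1},\bu,\bu*\bu,\ldots$, and hence, by interpolation, the indicator vector
of $\{i:u_i=u_1\}$, which is not in $H$. Put
\[
  U'=\{\ba\in U:\ba*\bv\in V\},\qquad V'=V+U*\bv .
\]
This pair is admissible: both spaces contain $\bs{1}$, and for $\ba\in U'$,
$\bb\in V$ and $\bc\in U$,
\[
  \ba*(\bb+\bc*\bv)=\ba*\bb+\bc*(\ba*\bv)\in H .
\]
Multiplication by $\bv$ maps $U$ onto $V'/V$ with kernel $U'$, so
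$\dim U'+\dim V'=\dim U+\dim V$. As $\bu\notin U'$, the induction hypothesis
applies to $(U',V')$ and gives~\eqref{eq:pair}.
\end{proof}

\subsection{Full and uni-mode uniqueness}

The first assertion of the next lemma is the uni-mode theorem of~\cite{guo}. The
second is a case of \cite[Theorem~2]{lovitz} that includes Kruskal's theorem.
The roles of the three modes can of course be permuted.

\begin{lemma}
\label{lem:single}
Let $\bF_1,\bF_2,\bF_3$ have $n$ columns, none of them zero, and suppose that
\begin{equation}
  \kr(\bF_1)+\kr(\bF_2)+\rank(\bF_3)\geq 2n+2 .
  \label{eq:single}
\end{equation}
Then $\pd{\bF_1,\bF_2,\bF_3}$ is mode-$3$ unique. If also $\kr(\bF_3)\geq2$, it
is fully unique.
\end{lemma}

\begin{proof}
Subtract a second $n$-term decomposition, discard its zero terms, and partition
the resulting vanishing sum into minimal nonempty vanishing subsums, called
groups. Each group has at least two terms. Consider a group with $s$ original
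terms and $s'\leq s$ new ones, and let $d_j$ be the dimension of the span of all
its mode-$j$ vectors. By Lemma~\ref{lem:sum},
\begin{equation}
  d_1+d_2+d_3\leq s+s'+1\leq 2s+1 .
  \label{eq:group}
\end{equation}
Deleting a column lowers a rank by at most one, so
$d_j\geq\rank(\bF_j)-(n-s)$. If $s\geq\kr(\bF_1)$, then also
$d_1\geq\kr(\bF_1)$, and~\eqref{eq:single} gives
\[
  d_1+d_2+d_3\geq 2n+2-2(n-s)=2s+2,
\]
contradicting~\eqref{eq:group}. Hence $s<\kr(\bF_1)$, and so $d_1\geq s$.
Likewise $d_2\geq s$. Since $d_3\geq1$, \eqref{eq:group} forces $s'=s$ and
$d_3=1$.

Thus no group has fewer new terms than original ones. There are $n$ original
terms and at most $n$ new ones, so nothing was discarded, and every group has
$s'=s$ and $d_3=1$. Pairing original and new terms within each group proves
mode-$3$ uniqueness. If $\kr(\bF_3)\geq2$, then $d_3=1$ forces $s=1$, so each
group equates an original term with a new one.
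\end{proof}

In~\cite{borsoi}, the name ``fully unique'' is also attached to Kruskal's
inequality $\sum_j\kr(\bF_j)\geq2n+2$. Each summand there is at most $n$, hence
at least $2$, so Lemma~\ref{lem:single} gives full uniqueness in the sense of
Definition~\ref{def:unique}. The results below therefore cover both readings.

\section{Personalized coupled tensor decomposition}
\label{sec:model}

The model of~\cite{borsoi} has a common tensor and $K$ distinct tensors,
\begin{equation}
  \ten{C}=\pd{\bC_1,\bC_2,\bC_3},\quad
  \ten{D}_k=\pd{\bD_{k,1},\bD_{k,2},\bD_{k,3}},
  \label{eq:factors}
\end{equation}
with $\bC_j\in\RR^{M_j\times R}$ and $\bD_{k,j}\in\RR^{N_{k,j}\times L_k}$. The
data are
\begin{equation}
  \ten{Y}_k=\mathscr{P}_k(\ten{C})+\ten{D}_k,\qquad k\in[K].
  \label{eq:model}
\end{equation}
Here $\mathscr{P}_k$ is the linear operator defined from known matrices
$\bP_{k,j}\in\RR^{N_{k,j}\times M_j}$ by
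\[
  \mathscr{P}_k(\bx_1\circ\bx_2\circ\bx_3)
  =\bP_{k,1}\bx_1\circ\bP_{k,2}\bx_2\circ\bP_{k,3}\bx_3 .
\]
Write $p_{k,j}=\rank(\bP_{k,j})$ and $n_k=R+L_k$. Each $\ten{Y}_k$ has an
$n_k$-term decomposition with factor matrices
\[
  \bF_{k,j}=\big[\bP_{k,j}\bC_j,\ \bD_{k,j}\big],\qquad j\in[3],
\]
and full or mode-$j$ uniqueness of $\ten{Y}_k$ refers to this decomposition. A
\emph{solution} is any family of factor matrices of the same sizes that produces
the same data through \eqref{eq:factors} and~\eqref{eq:model}. We say that
$\ten{C}$ and $\{\ten{D}_k\}_k$ are \emph{uniquely recoverable} if they are the
same for all solutions.

\section{Uniqueness of the decomposition}
\label{sec:uniqueness}

We first prove the deterministic theorem, and then check that its hypotheses
hold almost surely under the generic conditions. The labels A1--A6 are those
of~\cite{borsoi}.

\subsection{Deterministic recoverability conditions}

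\begin{theorem}[{\cite[Theorem~3]{borsoi}}]
\label{thm:det}
In the model \eqref{eq:factors}, \eqref{eq:model}, let
$\eta,\xi_1,\xi_2,\xi_3\in[K]$ satisfy the following.
\begin{description}
\item[A1:] $\ten{Y}_\eta$ is fully unique.
\item[A2:] For every $j\in[3]$, $\ten{Y}_{\xi_j}$ is mode-$j$ unique and
$p_{\xi_j,j}=M_j$.
\item[A3:] Some $\xi_j$ differs from $\eta$, and $\kr(\bG_j)\geq2$ whenever
$\xi_j\neq\eta$, where
\[
  \bG_j=\big[\bP_{\eta,j}\bC_j,\
  \bP_{\eta,j}\bP_{\xi_j,j}^\dagger\bD_{\xi_j,j},\ \bD_{\eta,j}\big].
\]
\end{description}
Then $\ten{C}$ and $\{\ten{D}_k\}_k$ are uniquely recoverable. Moreover, all
solutions have the same common terms up to order.
\end{theorem}

\begin{proof}
Let $\ten{T}_r=\bc_{1,r}\circ\bc_{2,r}\circ\bc_{3,r}$, $r\in[R]$, be the terms
of $\ten{C}$, and let $\ten{T}=\bx_1\circ\bx_2\circ\bx_3$ be a common term of a
second solution. By A1, $\mathscr{P}_\eta(\ten{T})$ is nonzero and equals a term
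of $\ten{Y}_\eta$, say the $r$-th, and the $R$ common terms of the second
solution receive different indices $r\in[n_\eta]$. In particular, for every $j$,
$\bP_{\eta,j}\bx_j$ is nonzero and is a multiple of column $r$ of
$\bF_{\eta,j}$.

Suppose that $\xi_j\neq\eta$. By A2, $\bP_{\xi_j,j}\bx_j$ is a multiple of some
column $q$ of $\bF_{\xi_j,j}$, so $\bx_j$ is a multiple of column $q$ of
$[\bC_j,\ \bP_{\xi_j,j}^\dagger\bD_{\xi_j,j}]$. The nonzero vector
$\bP_{\eta,j}\bx_j$ is thus a multiple of a column in the first or second block
of $\bG_j$, and also of a column in its first or third block. By A3 these
columns occupy the same position, which must be in the first block. Hence
$q=r\leq R$, and $\bx_j$ is a multiple of $\bc_{j,r}$.

At least one such $j$ exists, so $r\leq R$. For a mode with $\xi_j=\eta$, the
matrix $\bP_{\eta,j}$ is injective, and again $\bx_j$ is a multiple of
$\bc_{j,r}$. Therefore $\ten{T}=\lambda\ten{T}_r$, and
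$\mathscr{P}_\eta(\ten{T})=\mathscr{P}_\eta(\ten{T}_r)\neq\bs{0}$ gives
$\lambda=1$. The $R$ indices obtained in this way exhaust $[R]$. The two
solutions thus have the same common terms, hence the same $\ten{C}$ and the same
$\ten{D}_k=\ten{Y}_k-\mathscr{P}_k(\ten{C})$.
\end{proof}

\subsection{Generic recoverability conditions}

\begin{theorem}[{\cite[Theorem~4]{borsoi}}]
\label{thm:gen}
In the model \eqref{eq:factors}, \eqref{eq:model}, fix the matrices $\bP_{k,j}$
and let the entries of $\{\bC_j,\bD_{k,j}\}_{k,j}$ have a joint density with
respect to Lebesgue measure. Let $\eta,\xi_1,\xi_2,\xi_3\in[K]$ satisfy the
following.
\begin{description}
\item[A4:] $\sum_{j\in[3]}\min\{p_{\eta,j},n_\eta\}\geq2n_\eta+2$.
\item[A5:] For every $j\in[3]$, $p_{\xi_j,j}=M_j$ and
\[
  \rho_j+\sum_{i\neq j}\min\{p_{\xi_j,i},n_{\xi_j}\}\geq2n_{\xi_j}+2,
\]
where $\rho_j=\min\{N_{\xi_j,j},\,\min\{M_j,R\}+L_{\xi_j}\}$.
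\item[A6:] Some $\xi_j$ differs from $\eta$.
\end{description}
Then, with probability one, $\ten{C}$ and $\{\ten{D}_k\}_k$ are uniquely
recoverable.
\end{theorem}

The proof uses one auxiliary fact.

\begin{lemma}
\label{lem:gauss}
Let $\bg_1,\ldots,\bg_t$ be independent standard Gaussian vectors. Let
$\bQ_1,\ldots,\bQ_t$ be fixed matrices with the same number of rows and with
$\rank(\bQ_i)\geq i$. Then $\bQ_1\bg_1,\ldots,\bQ_t\bg_t$ are almost surely
linearly independent.
\end{lemma}

\begin{proof}
Given $\bg_1,\ldots,\bg_{i-1}$, the span of the first $i-1$ vectors has
dimension less than $\rank(\bQ_i)$. Its preimage under $\bQ_i$ is thus a proper
subspace, which $\bg_i$ almost surely avoids.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\textbf{Step 1 (generic ranks).}
Each summand in A4 is at most $n_\eta$, hence at least $2$. Therefore
\begin{equation}
  \min\{p_{\eta,j},n_\eta\}\geq2,\qquad j\in[3].
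  \label{eq:two}
\end{equation}
We claim that, almost surely,
\begin{align}
  \kr(\bF_{k,j})&\geq\min\{p_{k,j},n_k\} &&\text{for all }k,j,
  \label{eq:a}\\
  \rank(\bF_{\xi_j,j})&\geq\rho_j &&\text{for all }j,
  \label{eq:b}\\
  \kr(\bG_j)&\geq2 &&\text{if }\xi_j\neq\eta .
  \label{eq:c}
\end{align}
A null set for the standard Gaussian measure is Lebesgue null, so it suffices to
prove the claim for independent standard Gaussian entries. We apply
Lemma~\ref{lem:gauss} three times.

Each column of $\bF_{k,j}$ is the image of its own Gaussian vector under
$\bP_{k,j}$ or the identity of size $N_{k,j}$. Both matrices have rank at least
$p_{k,j}$, which gives~\eqref{eq:a}. For~\eqref{eq:b}, list $\min\{M_j,R\}$
common columns of $\bF_{\xi_j,j}$, for which the matrix has rank $M_j$, followed
by the $L_{\xi_j}$ distinct columns, for which it has rank $N_{\xi_j,j}$. The
lemma applies to the first $\rho_j$ columns of this list. For~\eqref{eq:c}, the
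columns of $\bG_j$ come from independent Gaussian vectors because
$\xi_j\neq\eta$. The matrices are $\bP_{\eta,j}$,
$\bP_{\eta,j}\bP_{\xi_j,j}^\dagger$ and the identity. Since
$\bP_{\xi_j,j}^\dagger$ is surjective, all three have rank at least
$p_{\eta,j}\geq2$.

\textbf{Step 2 (checking A1--A3).}
Fix factors satisfying \eqref{eq:a}--\eqref{eq:c}. By A4, \eqref{eq:two}
and~\eqref{eq:a}, the second assertion of Lemma~\ref{lem:single} applies to
$\ten{Y}_\eta$, which gives A1. Each summand in A5 is at most $n_{\xi_j}$, hence
at least $2$, and $p_{\xi_j,j}=M_j\geq1$. By~\eqref{eq:a}, the factors of
$\ten{Y}_{\xi_j}$ therefore have no zero columns. By A5, \eqref{eq:a}
and~\eqref{eq:b}, the first assertion of Lemma~\ref{lem:single} applies to
$\ten{Y}_{\xi_j}$ with mode $j$ in place of mode $3$, which gives A2. Finally,
A6 and~\eqref{eq:c} give A3, and Theorem~\ref{thm:det} completes the proof.
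\end{proof}

Because Lemma~\ref{lem:single} treats both kinds of uniqueness at once, the same
proof gives slightly more.

\begin{corollary}
\label{cor:drop}
If A5 holds with $\xi_1,\xi_2,\xi_3$ not all equal, then the conclusion of
Theorem~\ref{thm:gen} holds without A4.
\end{corollary}

\begin{proof}
Put $\eta=\xi_3$, so that A6 holds. As every summand in A5 is at least $2$, we
have $n_\eta,p_{\eta,1},p_{\eta,2}\geq2$ and
$p_{\eta,3}=M_3\geq p_{\xi_1,3}\geq2$. This is~\eqref{eq:two}, so Step~1 goes
through and gives $\kr(\bF_{\eta,3})\geq2$. Now A1 follows from A5 for $j=3$ and
the second assertion of Lemma~\ref{lem:single}. The rest of Step~2 is unchanged.
\end{proof}

\begin{example}
Modify \cite[Example~4]{borsoi} by taking $\ten{C}$ of size $7\times9\times9$.
Keep $R=L_k=5$, matrices $\bP_{k,j}$ of full rank, and three datasets of sizes
$10\times5\times7$, $5\times12\times7$ and $5\times7\times10$. The sums in A4
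are $19$, $21$ and $21$, all below the required $22$. With $\xi_j=j$, each sum
in A5 is $10+5+7=22$, so Corollary~\ref{cor:drop} still gives generic
recoverability.
\end{example}

\section{Conclusions and perspectives}

The deterministic and generic uniqueness theorems of~\cite{borsoi} were derived
from linear algebra and one fact about Gaussian vectors. A dimension bound for
minimal vanishing sums controls each dataset, and a comparison of single rank-1
terms couples the datasets. The coupling still requires each mode to be observed
injectively in some dataset. A natural next step is to treat modes for which the
matrices $\bP_{k,j}$ are injective only when stacked over $k$.

\begin{thebibliography}{99}

\bibitem{kanatsoulis}
C.~I. Kanatsoulis, X.~Fu, N.~D. Sidiropoulos, and W.-K. Ma, ``Hyperspectral
super-resolution: A coupled tensor factorization approach,'' \emph{IEEE Trans.
Signal Process.}, vol.~66, no.~24, pp.~6503--6517, 2018.

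\bibitem{sorensen}
M.~S{\o}rensen and L.~De~Lathauwer, ``Coupled canonical polyadic decompositions
and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$
terms---Part~I: Uniqueness,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~36, no.~2,
pp.~496--522, 2015.

\bibitem{borsoi}
R.~A. Borsoi, K.~Usevich, D.~Brie, and T.~Adali, ``Personalized coupled tensor
decomposition for multimodal data fusion: Uniqueness and algorithms,''
arXiv:2412.01102, 2024.

\bibitem{kruskal}
J.~B. Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear
decompositions, with application to arithmetic complexity and statistics,''
\emph{Linear Algebra Appl.}, vol.~18, no.~2, pp.~95--138, 1977.

\bibitem{guo}
X.~Guo, S.~Miron, D.~Brie, and A.~Stegeman, ``Uni-mode and partial uniqueness
conditions for CANDECOMP/PARAFAC of three-way arrays with linearly dependent
loadings,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~33, no.~1, pp.~111--129,
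2012.

\bibitem{domanov}
I.~Domanov and L.~De~Lathauwer, ``On the uniqueness of the canonical polyadic
decomposition of third-order tensors---Part~II: Uniqueness of the overall
decomposition,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~34, no.~3,
pp.~876--903, 2013.

\bibitem{rhodes}
J.~A. Rhodes, ``A concise proof of Kruskal's theorem on tensor decomposition,''
\emph{Linear Algebra Appl.}, vol.~432, no.~7, pp.~1818--1824, 2010.

\bibitem{blomenhofer}
A.~Taveira Blomenhofer and B.~Lovitz, ``Border rank=rank for Kruskal tensors and
a Kruskal's theorem for skew decompositions,'' arXiv:2608.21562, 2026.

\bibitem{bhargava}
V.~Bhargava, L.~J. Schulman, and S.~Sivan, ``An algorithmic proof of Kruskal's
tensor decomposition theorem,'' in \emph{Proc. ICALP}, LIPIcs, vol.~374,
art.~31, 2026.

\bibitem{sivan}
S.~Sivan, ``Polynomial-time tensor decomposition under the Kruskal condition and
the Lovitz--Petrov generalization,'' arXiv:2609.13693, 2026.

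\bibitem{lovitz}
B.~Lovitz and F.~Petrov, ``A generalization of Kruskal's theorem on tensor
decomposition,'' \emph{Forum Math. Sigma}, vol.~11, 2023. Numbering as in
arXiv:2103.15633.

\bibitem{hou}
X.-D. Hou, K.~H. Leung, and Q.~Xiang, ``A generalization of an addition theorem
of Kneser,'' \emph{J. Number Theory}, vol.~97, pp.~1--9, 2002.

\bibitem{mirandola}
D.~Mirandola and G.~Z\'emor, ``Critical pairs for the product Singleton bound,''
\emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, pp.~4928--4937, 2015. Numbering
as in arXiv:1501.06419.

\bibitem{li}
H.~Li and X.~Liu, ``Sharp bounds for minimal dependencies of linear-form
powers,'' arXiv:2606.24349, 2026.

\end{thebibliography}

\end{document}
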